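# Tracking Experts Nearly as Well as the Best Transition Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for tracking experts, including those used in online clustering, typically fix a Markov transition matrix over the $n$ experts or learn a single switching rate. We compete with the best of all $n\times n$ transition matrices, on $T$ rounds of adversarial losses in $[0,1]$ and with no mixing assumption. For every learning rate $\eta\le 1/2$ and every $\varepsilon\in(0,1]$, we give a deterministic algorithm whose log-loss is at most $1+\varepsilon\eta$ times that of the best matrix, plus $Q=(n\log T/\varepsilon)^{O(\log n/\varepsilon)}$. It takes $TQ$ operations per round. When tuned for a value $C$ with $C+Q\le T/32$, it has regret at most $(1+\varepsilon)\sqrt{T(C+Q)/2}$ to every expert sequence that some Markov chain encodes in $C$ nats. In polynomial time we obtain the factor $1+O(\eta\, m\,n^{1/m})$ for each fixed $m$, with additive term $(n\log T)^{O(m)}$. Under a planted constraint satisfaction conjecture, at $\eta=1/2$ no polynomial-time algorithm attains a constant factor with an additive term $\mathrm{poly}(n)\,T^{\gamma}$, $\gamma<1$.

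## 1 Introduction

On non-stationary data the best expert changes over time, and a standard remedy is to model its identity as a Markov chain. Each transition matrix $\Theta$ then defines a weight update, namely the forward algorithm of a hidden Markov model (HMM). Choromanska and Monteleoni [8] use such updates to combine clustering algorithms. For a fixed $\Theta$, they bound the log-loss regret to the hindsight-optimal $\Theta^*$ by $(T-1)\sum_i\rho_i^*D(\Theta_i^*\|\Theta_i)$. This is linear in $T$ when $\Theta$ is misspecified.

Their Learn-$\alpha$ variant learns the parameter of the Fixed-Share family by running one copy for each point of a grid. That family cannot express that one expert tends to follow another, or that experts take turns according to a schedule. A grid over all matrices can, but its size is exponential in $n^2$.

We show that, for bounded losses, one can compete with all matrices far more quickly.

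- Theorem 1 gives a quasi-polynomial approximation scheme. The additive term is polylogarithmic in $T$ for fixed $n$ and $\varepsilon$, so the guarantee is informative even when the best loss is far below $T$.
- The factor $1+\varepsilon\eta$ tends to $1$ with the learning rate, at no cost in running time or additive term. This yields a true regret bound (Corollary 1). Apart from $\varepsilon$ and $Q$, it is the usual bound for a learner that is told the matrix.
- Theorem 2 gives a factor $O(n^{\delta})$ in polynomial time for every fixed $\delta>0$. Theorem 3 shows, conditionally, that a constant factor is then impossible.

The difficulty lies in chains that are nearly deterministic. Such a chain can change experts on every round while losing almost nothing. Windows must therefore be long before a restart is affordable, and they contain exponentially many candidate paths.

Our algorithm never estimates $\Theta$. It views each path of experts as a gambler betting against it. We certify bounds on the gambler's wealth using betting strategies that are low-degree polynomials of the past. The expected gain of such a strategy under $\Theta$ is nearly linear in a short feature vector, because the powers of all stochastic matrices obey the same few approximate linear relations (Lemma 2). One potential function then controls all these strategies at once.

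The results concern computational complexity. The constants are large, and we make no claim of practicality.

### 1.1 Related work

Fixed-Share is due to Herbster and Warmuth [15]. Priors on expert sequences were developed in [23, 21, 17], and Mohri and Yang [20] compete with a given automaton. These methods are efficient when the prior is given or has few parameters. Work on long-term memory [7, 14, 4] learns a recurring pool of comparators, but not the dynamics among them. Fitting a probabilistic automaton to data is hard even approximately [1], which is why we use improper learning.

The closest work is that of Sharan, Kakade, Liang and Valiant [22]. They predict the output of an $n$-state HMM from windows of length $O(\log n/\varepsilon)$, with excess loss $\varepsilon$ per round. Such windows give regret of order $\varepsilon T$, however small the loss of the best chain. Our lower bound adapts their use of planted constraint satisfaction problems. We know of no earlier constant-factor guarantee against all transition matrices whose time and additive term are both subexponential in $n$.

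We borrow several ideas. The weight rule is a form of regret matching [6, 12], and charging no loss to unplayed experts appears in [2]. Pathwise martingale inequalities are used to design online algorithms in [11]. Moments of order $2m$ give a similar $n^{1/m}$ trade-off in clustering mixture models [16, 19]. A fixed basis for matrix powers is the idea behind spectral filtering [13].

## 2 Preliminaries

There are $n\ge2$ experts and a known horizon $T\ge3$. In round $t$ the algorithm chooses a distribution $p_t$ over the experts. It then sees losses $L(i,t)\in[0,1]$, which may depend on $p_t$. Logarithms are natural, and running times count operations on real numbers.

**Definition 1.** For a learning rate $\eta\in(0,1/2]$, the log-loss of the algorithm is
$$L_T^{\log}(\mathtt{alg})=\sum_{t=1}^T\lambda_t,\qquad \lambda_t=-\log\sum_i p_t(i)e^{-\eta L(i,t)}.$$

**Definition 2.** Let $u_1,\dots,u_T$ be the Markov chain with transition matrix $\Theta$ and a uniform initial state. Then
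$$L_T^{\log}(\Theta)=-\log \mathbb E\, e^{-\eta\sum_tL(u_t,t)}.$$
The *code length* of a fixed sequence $u$ is $\min_\Theta(-\log P_\Theta(u))$.

The quantity $L_T^{\log}(\Theta)$ is the log-loss of the HMM update with matrix $\Theta$. The benchmark in [8] is the case $\eta=1/2$. Our upper bounds hold equally for any other initial distribution.

## 3 The algorithm

The algorithm has a degree $q$, a phase size $K\le q$, and a collection of tests. We choose them in the proofs of the theorems. We assume $\eta\ge1/T$, since otherwise every algorithm has log-loss at most $1$.

### 3.1 From scores to weights

In each round we compute real scores $W_t(i)$ and take $p_t(i)\propto\max\{W_t(i),0\}$. If no score is positive, $p_t$ is uniform. Put
$$\sigma=e^\eta-1\le\min\{2/3,\,1.3\eta\},\qquad a_t=e^{\lambda_t}-1\le1.3\lambda_t .$$
After seeing the losses, define
$$r_t(i)=\begin{cases}e^{\lambda_t-\eta L(i,t)}-1&\text{if }W_t(i)>0,\\ a_t&\text{otherwise,}\end{cases}\qquad b_t(i)=a_t-r_t(i).$$

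**Lemma 1.** We have $\sum_iW_t(i)r_t(i)\le0$ and $1+r_t(i)\ge e^{\lambda_t-\eta L(i,t)}$. Moreover $a_t,b_t(i)\in[0,\sigma]$, and
$$r_t(i)^2\le\sigma(a_t+b_t(i))=\sigma(2a_t-r_t(i)).\tag{1}$$

*Proof.* The terms with $W_t(i)>0$ sum to zero by the definition of $\lambda_t$, and the other terms are nonpositive. The value $b_t(i)$ is either $0$ or $e^{\lambda_t}(1-e^{-\eta L(i,t)})\le\sigma$. The remaining claims follow directly. □

### 3.2 Intervals and tests

We measure time by a clock with increments
$$c_t=\sigma\Big(a_t+\tfrac1n\sum_ib_t(i)\Big)\le2\sigma^2 .$$
There are levels $l=0,\dots,l^*$ of sizes $K_l=2^{-l}K\ge2\sigma^2$. An *interval of level $l$* is a maximal run of rounds $t$ on which $\lfloor(c_1+\dots+c_{t-1})/K_l\rfloor$ is constant. Intervals of level $0$ are called *phases*. Whenever an interval $J$ is mentioned, $l$ denotes its level.

The intervals containing round $t$ are known before that round. Each interval splits into at most two at the next level. With $N=1+\sum_tc_t/K$, there are at most $2^lN$ intervals of level $l$. On $J$ we write $\tilde r_t=r_t/\sqrt{K_l}$. Then
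$$\sum_{t\in J}c_t\le2K_l,\qquad|\tilde r_t(i)|\le1,\qquad\sum_{t\in J}\sum_i\tilde r_t(i)^2\le2n.\tag{2}$$

For a path $u$, define
$$S_J(u)=\sum_{t\in J}r_t(u_t),\qquad X_J(u)=\prod_{t\in J}(1+r_t(u_t))\le e^{S_J(u)}.$$
In the analysis we fix the realized losses and a matrix $\Theta$. Let $\mathbb E_{J,i}$ denote expectation for the chain started at $i$ in the first round of $J$, and let $\mathbb E_J=\frac1n\sum_i\mathbb E_{J,i}$. By Lemma 1 and the Markov property, any partition of the rounds into intervals satisfies
$$L_T^{\log}(\mathtt{alg})-L_T^{\log}(\Theta)\le\sum_J\log\max_i\mathbb E_{J,i}X_J .\tag{3}$$

We use three families of polynomials. For $t\in J$, let $h_{j,t}(u)$ be the coefficient of $\zeta^j$ in
$$\prod_{s\in J,\ s<t}f(\zeta z_s(u_s)),$$
where $(f(\zeta),z)$ is one of
$$(e^\zeta,\tilde r),\qquad(1+\zeta,\tilde r),\qquad(1+\zeta,y),\quad\text{with } y_t(i)=\frac{b_t(i)}{1+a_t}.$$
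The first family gives scaled powers of partial sums, and the other two give elementary symmetric polynomials. The third is used only when $\sum_{t\in J}y_t(i)\le nq$ for all $i$.

**Definition 3.** A *test of degree $q$* on $J$ specifies a stake $w_t(u)$ for each $t\in J$. The stake is a linear combination of the $h_{j,t}(u)$ with $j<q$. Its coefficients are computed before round $t$, and their absolute values sum to at most $q^{O(q)}$. The *gain* of the test is
$$\mathrm{gain}_J(u)=\sum_{t\in J}w_t(u)\,\tilde r_t(u_t).$$

### 3.3 Computing the scores

**Lemma 2.** For $\delta\in(0,1)$ there are $D=\mathrm{poly}(n,\log(T/\delta))$ exponents $g_1,\dots,g_D$ and vectors $\beta(0),\dots,\beta(T)\in[-2,2]^D$ with the following property. For every $n\times n$ stochastic matrix $\Theta$ and every $0\le g\le T$, all entries of
$$\Theta^g-\sum_{\gamma=1}^D\beta_\gamma(g)\,\Theta^{g_\gamma}$$
have absolute value at most $\delta$. They can be computed in time $T\,\mathrm{poly}(n,\log(T/\delta))$.

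Fix an interval $J$ with first round $t_0$, and one of the three families. Let $f_c\in[0,1]$ be the Taylor coefficients of $f$, and let $z_s^c\in\mathbb R^n$ be the entrywise power. We represent $h_{j,t}$ by the vector defined by $\Phi_{0,t}=\beta(t-t_0)$ and
$$\Phi_{j,t}=\sum_{s\in J,\ s<t}\ \sum_{c=1}^jf_c\;\Phi_{j-c,s}\otimes z_s^c\otimes\beta(t-s).\tag{4}$$
Tensors of different lengths lie in different direct summands. Let $\phi_{J,t}$ be the stake $w_t$ with each $h_{j,t}$ replaced by $\Phi_{j,t}$. The algorithm maintains a vector in $\mathcal H=\bigoplus_{p=1}^q(\mathbb R^D\otimes\mathbb R^n)^{\otimes p}$:
$$Z_0=0,\qquad Z_t=Z_{t-1}+\Delta_t,\qquad\Delta_t=\sum_{J\ni t}4^{-l}\,\phi_{J,t}\otimes\tilde r_t .$$

It also maintains *side bets*, listed in Section A.2, which keep the features small. A side bet specifies $\xi_t\in\mathbb R^n$ before each round, with $|\langle\xi_t,r_t\rangle|\le1/2$. Its capital is then multiplied by $1+\langle\xi_t,r_t\rangle$. The initial capitals are equal and sum to $1$. With $\mathbf e_i$ the $i$th unit vector, the scores are
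$$W_t(i)=\sum_{J\ni t}\frac{4^{-l}}{\sqrt{K_l}}\langle Z_{t-1},\phi_{J,t}\otimes\mathbf e_i\rangle+\sum_{\xi}\mathrm{capital}_{t-1}(\xi)\,\xi_t(i).$$

**Lemma 3.** There is $N_0=(nq\log T)^{O(q)}$ such that, for any tests of degree $q$, the algorithm takes $TN_0$ operations per round and satisfies:

(a) $N\le5\eta L_T^{\log}(\mathtt{alg})/K+N_0$.

(b) For every $\Theta$, $\ \sum_J4^{-l}\,\mathbb E_J\,\mathrm{gain}_J\le N+N_0$, where the sum runs over the intervals of all levels.

## 4 Performance guarantees

### 4.1 Approximation bounds

**Theorem 1.** For $\varepsilon\in(0,1]$ there is $Q=(n\log T/\varepsilon)^{O(\log n/\varepsilon)}$ such that the following holds. For every $\eta\in(0,1/2]$, a deterministic algorithm taking $TQ$ operations per round guarantees
$$L_T^{\log}(\mathtt{alg})\le(1+\varepsilon\eta)\min_\Theta L_T^{\log}(\Theta)+Q .$$

**Theorem 2.** For each integer $m\ge1$ there is $Q_m=(nm\log T)^{O(m)}$ such that the following holds. For every $\eta\in(0,1/2]$, a deterministic algorithm taking $TQ_m$ operations per round guarantees
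$$L_T^{\log}(\mathtt{alg})\le\big(1+O(\eta\,m\,n^{1/m})\big)\min_\Theta L_T^{\log}(\Theta)+Q_m .$$

Both theorems extend to priors with $s$ hidden states, each emitting an expert at random. One applies them to $ns$ copies of the experts, indexed by pairs (state, expert).

### 4.2 Regret and clustering bounds

**Corollary 1.** Let $C\ge0$ be given. For a sequence $u$, put $\mathrm{Reg}(u)=\sum_t\big(\sum_ip_t(i)L(i,t)-L(u_t,t)\big)$.

(a) If $C+Q\le T/32$, a tuning of the algorithm of Theorem 1 has $\mathrm{Reg}(u)\le(1+\varepsilon)\sqrt{T(C+Q)/2}$ for every $u$ of code length at most $C$. Here $Q$ is taken at accuracy $\varepsilon/4$.

(b) A tuning of the algorithm of Theorem 2 has $\mathrm{Reg}(u)=O\big(\sqrt{m\,n^{1/m}\,T(C+Q_m)}\big)$ for every such $u$.

*Proof.* Hoeffding's lemma gives $\sum_ip_t(i)L(i,t)\le\lambda_t/\eta+\eta/8$. Also $\min_\Theta L_T^{\log}(\Theta)$ is at most both $\eta T$ and $\eta\sum_tL(u_t,t)+C$. Theorem 1 at accuracy $\varepsilon/4$ therefore gives
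$$\mathrm{Reg}(u)\le\frac{C+Q}{\eta}+\frac{(1+2\varepsilon)\eta T}{8}.$$
The minimizing $\eta$ is at most $1/2$, which proves (a). For (b), argue in the same way with $\eta^2=(C+Q_m)/(m\,n^{1/m}T)$. If this value exceeds $1/4$, the claim is trivial. □

In the clustering setting of [8], points and centers have norm at most $R$. Expert $i$ reports its center $c_t^i$ nearest to $x_t$, and its loss is $L(i,t)=\|x_t-c_t^i\|^2/(4R^2)$. The output is $\mathtt{clust}(t)=\sum_ip_t(i)c_t^i$.

**Corollary 2.** With $\eta=1/2$, the algorithm of Theorem 1 satisfies
$$\sum_t\frac{\|x_t-\mathtt{clust}(t)\|^2}{4R^2}\le(2+\varepsilon)\min_\Theta L_T^{\log}(\Theta)+2Q .$$

*Proof.* The function $e^{-\|v\|^2/2}$ is concave on the unit ball, so the $t$th summand is at most $2\lambda_t$. This is Theorem 1 of [8]. Now apply our Theorem 1. □

The weights are chosen before $x_t$ arrives, and the relative-entropy term of [8] no longer appears.

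### 4.3 A computational lower bound

Fix constants $\kappa$ and $m$, a noise rate $\nu\in(0,1)$, and a distribution $\mathcal Q$ on $\{0,1\}^\kappa$ that is uniform on every set of $2m$ coordinates. A sample is a pair $(v,z)$, where $v$ is a uniformly random tuple of $\kappa$ distinct indices in $[d]$ and $z\in\{0,1\}^\kappa$.

- In the *null* model, $z$ is uniform.
- In the *planted* model there is a secret $\pi\in\{0,1\}^d$. With probability $\nu$, $z$ is uniform. Otherwise $z_j=\pi_{v_j}\oplus c_j$ for all $j$, with $c\sim\mathcal Q$.

**Conjecture 1** (Feldman, Perkins and Vempala [10], in the noisy form used in [22]). For all such constants, no randomized polynomial-time algorithm that receives $d^m$ samples distinguishes the two models with probability $2/3$ for every $\pi$.

This is a weak form of the conjecture. It is supported by statistical-query and sum-of-squares lower bounds [10, 18].

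**Theorem 3.** Assume Conjecture 1 and let $\eta=1/2$. Let $\rho\ge1$, $k\ge0$ and $\gamma\in[0,1)$ be constants. No algorithm running in time $\mathrm{poly}(n,T)$, even a randomized one, guarantees on all loss sequences that
$$\mathbb E\,L_T^{\log}(\mathtt{alg})\le\rho\min_\Theta L_T^{\log}(\Theta)+O(n^kT^\gamma).$$

We do not determine the best polynomial-time factor between constants and $n^{\delta}$, and we do not treat unbounded losses.

## A Additional proofs

We begin with the tests. In Lemmas 4–6 we fix a path $u$ and abbreviate $r_t=r_t(u_t)$, and likewise $\tilde r_t$, $b_t$ and $y_t$. Sums over rounds run over the interval in question.

**Lemma 4.** Let $m\ge2$ and $K_l\ge m\sigma^2$. There is a test of degree $2m$ on $J$ such that, for every path,
$$F_J:=\Big(\frac{S_J^2}{264\,mK_l}\Big)^m\le1+\mathrm{gain}_J .$$

*Proof.* Put $\tau=\sigma/\sqrt{K_l}\le m^{-1/2}$ and $\alpha_t=\sigma a_t/K_l\le1/m$. By (1) and (2),
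$$|\tilde r_t|\le\tau,\qquad\tilde r_t^2\le2\alpha_t-\tau\tilde r_t,\qquad\sum_t\alpha_t\le2 .$$
Define
$$\Omega_t=\Big(\sum_{s\le t}\tilde r_s\Big)^2+44m\Big(6-\sum_{s\le t}\alpha_s\Big)\ge176m .$$
Its initial value is $264m$.

Fix a round. Write $\Omega=\Omega_{t-1}$, $S=\sum_{s<t}\tilde r_s$, $x=\tilde r_t$ and $\alpha=\alpha_t$. The increment of $\Omega$ is $I=2Sx+x^2-44m\alpha$. Since $(2|S|+1)^2\le5\Omega$,
$$I^2\le10x^2\Omega+2\cdot44^2m\alpha\le\Omega(10x^2+22\alpha).$$
In particular $(mI/\Omega)^2\le32/176<1$. Using $1+v\le e^v\le1+v+v^2$ for $|v|\le1$,
$$\begin{aligned}\Omega_t^m-\Omega^m&\le m\Omega^{m-1}\big(I+mI^2/\Omega\big)\\&\le m\Omega^{m-1}\big(2Sx+11m(x^2-2\alpha)\big)\\&\le m\Omega^{m-1}(2S-11m\tau)\,x .\end{aligned}$$
Sum over $t$ and divide by $(264m)^m$. The resulting stake is a polynomial of degree $2m-1$ in $S$, with coefficients known before round $t$. Since $S^j=j!\,h_{j,t}$ in the first family, it is a valid test. □

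**Lemma 5.** Suppose $A:=2K/\sigma\ge1$ and $q\ge28A$. There is a test of degree $q$ on each phase $P$ such that $X_P\le2+\mathrm{gain}_P$ for every path.

*Proof.* By (2), $\sum_ta_t\le A$ and $\sum_ty_t(i)\le nA$, so the third family is available. Let $e_j(t)$ be the $j$th elementary symmetric polynomial in the $y_s$, $s\le t$. Let $e_j$ be its value at the end of the phase.

The partial product is $X_t=\prod_{s\le t}(1+a_s)\prod_{s\le t}(1-y_s)$. Define
$$\hat X_t=\prod_{s\le t}(1+a_s)\sum_{j\le q-2}(-1)^je_j(t).$$
Bonferroni's inequalities give $|X_t-\hat X_t|\le e^Ae_{q-1}(t)$. We have $X_P=1+\sum_tX_{t-1}r_t$, $|r_t|\le a_t+2y_t$, and $\sum_te_{q-1}(t-1)y_t=e_q$. Hence
$$X_P\le1+\sum_t\hat X_{t-1}r_t+e^A(Ae_{q-1}+2e_q).\tag{5}$$

To bound the last term, let $\theta=5/4$ and put
$$H_t=\sum_{j\le q}\theta^je_j(t),\qquad H_t'=\sum_{j<q}\theta^je_j(t),\qquad d_t=\prod_{s\le t}(1-\theta a_s).$$
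Since $a_s\le2/3$, we have $d_t\ge e^{-3A}$. Also $H_t=H_{t-1}+\theta y_tH'_{t-1}$, $y_t\le a_t-r_t$, and $H'_{t-1}\le H_{t-1}$. Therefore
$$d_tH_t\le d_{t-1}\big[(1-\theta a_t)H_{t-1}+\theta(a_t-r_t)H'_{t-1}\big]\le d_{t-1}H_{t-1}-\theta d_{t-1}H'_{t-1}r_t .$$
So the final value of $d_tH_t$ is at most $1-\sum_t\theta d_{t-1}H'_{t-1}r_t$.

The last term of (5) is at most $(A+2)e^{4A}\theta^{-(q-1)}$ times that final value. This factor is at most $1$ because $q\ge28A$. The stake $\sqrt K(\hat X_{t-1}-\theta d_{t-1}H'_{t-1})$ proves the lemma. □

**Lemma 6.** Let $K\ge1$ be an integer, $M=8448K$ and $m=8M$, and suppose $K\ge m\sigma^2$. On each phase $P$ there are a function $G_P\ge0$ and a test of degree $2m$ such that, for every path,
$$G_P\le3+\mathrm{gain}_P,\qquad X_P\le G_P+1+e^{S_P}\mathbf 1[S_P>M].$$

*Proof.* Now let $e_j(t)$ be the elementary symmetric polynomials in the $r_s$, $s\le t$, with final values $e_j$. Then $X_P=\sum_je_j$, and
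$$E:=\sum_{j\le2m}e_j=1+\sum_t\Big(\sum_{j<2m}e_j(t-1)\Big)r_t .$$
Put $G_P=E+1+F_P$. The first inequality follows from this identity and Lemma 4. With our parameters, $F_P=(2S/M)^{2m}$, where $S=S_P$.

By (1) and (2), $\sum_tr_t^2\le4K+|S|$. For complex $\zeta$ we have $|1+\zeta r|^2\le\exp(2r\operatorname{Re}\zeta+|\zeta|^2r^2)$. Cauchy's estimate on the circle of radius $\varrho$ gives
$$|e_j|\le\varrho^{-j}\exp\big(\varrho|S|+\varrho^2(4K+|S|)/2\big).$$

If $|S|\le M$, take $\varrho=2$. Then $|X_P-E|\le4^{-m}e^{5M}\le1$, so $G_P\ge X_P\ge0$.

If $|S|>M$, take $\varrho=M/|S|$. Then $|E|\le(2m+1)e^{2M}(S/M)^{2m}\le F_P$, so $G_P\ge0$. In this case we use $X_P\le e^S$, which is at most $1$ when $S<-M$. □

Polynomials cannot by themselves control rare paths with very large wealth. The next lemma controls such paths through the moments on shorter intervals.

**Lemma 7.** Let $m\ge18$ and $K\ge m\sigma^2$, and let $l^*$ be the largest level with $K_l\ge m\sigma^2$. Suppose $M\ge1$ satisfies
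$$B:=\Big(\frac{M^2}{264\,mK}\Big)^m\ge128\,n(M+1)e^{6M}.\tag{6}$$
For each $\Theta$, some phases can be designated *clean* so that the following hold.

(a) On a clean phase $P$, for all $i$, we have $\mathbb E_{P,i}\,e^{S_P}\le2e^M$ and $\mathbb E_{P,i}\big[e^{S_P}\mathbf 1[S_P>M]\big]\le1$.

(b) The other phases can be partitioned into intervals whose total contribution to (3) is at most $\sum_J4^{-l}\,\mathbb E_JF_J$, the sum running over all intervals.

*Proof.* Put $\theta_l=(4/3)^l$ and $Y_J(\theta)=\max_i\mathbb E_{J,i}e^{\theta S_J}$. By Markov's inequality and $(8/9)^m\le1/8$, from any initial state,
$$\Pr[\theta_lS_J>M]\le nB^{-1}8^{-l}\,\mathbb E_JF_J .$$
Call $J$ *bad* if $l<l^*$ and the right side exceeds $\pi_0=e^{-6M}/64$. Call $J$ *clean* if neither it nor any of its descendants is bad. We claim that every clean $J$ satisfies
$$\max_i\mathbb E_{J,i}\big[e^{\theta_lS_J}\mathbf 1[\theta_lS_J>M]\big]\le1,\qquad\text{and hence}\qquad Y_J(\theta_l)\le2e^M.$$

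At level $l^*$ we have $K_l<2m\sigma^2$. So $S_J\le\sum_ta_t\le2K_l/\sigma\le\sqrt{8mK_l}$, and $\theta_lS_J\le\sqrt{8mK}\le M$ on every path. This proves the claim at level $l^*$.

At a level $l<l^*$, the Markov property and induction on the at most two children give $Y_J(\theta_{l+1})\le(2e^M)^2$. By Hölder's inequality, the expectation in the claim is at most
$$\pi_0^{1/4}\,Y_J(\theta_{l+1})^{3/4}\le1 .$$
This proves the claim and part (a).

By (6), a bad interval satisfies $2(M+1)2^l\le4^{-l}\mathbb E_JF_J$. The number of intervals that are not clean is at most $\sum_{J\text{ bad}}(l+1)\le\sum_{J\text{ bad}}2^l$. Partition the remaining phases into maximal clean intervals. Each is a child of an interval that is not clean, so there are at most $2\sum_{J\text{ bad}}2^l$ of them. By Jensen's inequality, each contributes at most $\log Y_J(1)\le\log(2e^M)\le M+1$ to (3). This proves (b). □

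### A.1 Proof of Lemma 2

*Proof.* We use the following result of Dmitriev and Dynkin [9]. For $n\ge3$, every eigenvalue $w$ of an $n\times n$ stochastic matrix satisfies $\operatorname{Re}w+\tan(\pi/n)|\operatorname{Im}w|\le1$. For $n=2$ the eigenvalues are real. In both cases
$$|1-w|\le(n+1)(1-\operatorname{Re}w).$$

**Locating the eigenvalues.** Let $z=(1-\epsilon)e^{\mathrm i\varphi}$ be an eigenvalue of $\Theta$. Scale an eigenvector $v$ so that $\max_j|v_j|=1$ and some entry equals $1$. Then each power $z^g$ is a convex combination of the $v_j$.

For each $g\in\{0,\dots,n\}$, some $j$ therefore has $\operatorname{Re}(v_je^{-\mathrm ig\varphi})\ge1-n\epsilon$, and so $|v_j-e^{\mathrm ig\varphi}|^2\le2n\epsilon$. Two values of $g$ share the same $j$. Their difference $p\in[1,n]$ satisfies $1-\cos p\varphi\le4n\epsilon$.

The eigenvalue $w=z^p$ of $\Theta^p$ thus has $1-\operatorname{Re}w\le5n\epsilon$. It follows that
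$$|1-e^{\mathrm ip\varphi}|\le5n(n+1)\epsilon+n\epsilon\le8n^2\epsilon .$$
Hence $e^{\mathrm i\varphi}$ is within $13n^2\epsilon$ of a $p$th root of unity $\omega$.

Put $\chi=1-1/T$. Every eigenvalue $\zeta$ of $\chi\Theta$ now satisfies $1-|\zeta|\ge1/T$ and $|\zeta-\omega|\le14n^2(1-|\zeta|)$ for some root of unity $\omega$ of order at most $n$.

**A function that is small on all spectra.** Consider each such root $\omega$ and each power of two $s\in(1/(2T),1]$. Take the points of the square grid of mesh $s/2$ that lie in the open unit disc and within $30n^2s$ of $\omega$. Their union $\mathcal Z$ has $O(n^6\log T)$ points.

If $s\le1-|\zeta|<2s$, then some $\zeta_0\in\mathcal Z$ is within $s/2$ of the eigenvalue $\zeta$. Thus $|\zeta-\zeta_0|/|1-\bar\zeta_0\zeta|\le1/2$. The Blaschke product
$$\mathcal B(\zeta)=\prod_{\zeta_0\in\mathcal Z}\frac{\zeta-\zeta_0}{1-\bar\zeta_0\zeta}$$
therefore has modulus at most $1/2$ on the spectrum of $\chi\Theta$, for every $\Theta$.

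Let $\|\cdot\|$ be the maximum absolute row sum. For $h$ in the Hardy space $H^2$, Cauchy–Schwarz on the Taylor series gives $\|h(\chi\Theta)\|\le\sqrt T\|h\|_2$. So $V=\mathcal B(\chi\Theta)$ has norm at most $\sqrt T$ and spectral radius at most $1/2$.

On the circle $|\xi|=3/4$, we have $|\det(\xi-V)|\ge4^{-n}$, and each cofactor is at most $(2\sqrt T)^n$. Cauchy's integral formula gives, for all integers $k\ge 1$,
$$\|V^k\|\le n(8\sqrt T)^n(3/4)^k .$$

**Interpolation.** The space $H^2\ominus\mathcal B^kH^2$ has complex dimension $k|\mathcal Z|$. Let $h_g$ be the projection of $\zeta^g$ onto it. Then $\zeta^g=h_g+\mathcal B^k\psi_g$ with $\|\psi_g\|_2\le1$. Since $\chi^{-g}\le4$,
$$\|\Theta^g-\chi^{-g}h_g(\chi\Theta)\|\le4\sqrt T\,\|V^k\| .$$

The vectors $\chi^{-g}h_g$, $0\le g\le T$, span a real space of dimension $D\le2k|\mathcal Z|$. Choose $D$ of them, with exponents $g_1,\dots,g_D$, such that all the vectors have coordinates $\beta(g)\in[-2,2]^D$ in this basis. Such a basis is a 2-approximate barycentric spanner, and it can be found in $T\,\mathrm{poly}(k|\mathcal Z|)$ operations [5]. The coordinates of the $h_g$ in the standard rational (Takenaka–Malmquist) orthonormal basis are conjugates of Taylor coefficients, and they can be computed in the same time.

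The interpolation error is at most $4(1+2D)\sqrt T\|V^k\|$. This is at most $\delta$ for some $k=O(n\log(nT/\delta))$. □

### A.2 Proof of Lemma 3

*Proof.* Apply Lemma 2 with $\log(1/\delta)$ a sufficiently large constant multiple of $q\log(nqT)$. Then $\dim\mathcal H=(nq\log T)^{O(q)}$. Let $\Lambda$ be another sufficiently large constant multiple of $q\log(nqT)$, and put $\Xi=4\Lambda+6nq$.

**The side bets.** The first side bet has $\xi_t(i)=-1/(4\sigma n)$ for all $t$ and $i$.

The others are indexed by a level, a starting round, one of the first two families, a degree $1\le j<q$, a coordinate $(\mu,i,\gamma)$ of $\Phi_{j,\cdot}$, a round $t$, and a sign. Here $\mu$ is the coordinate left after removing the last two tensor factors. Such a bet is active only in rounds $s<t$ of the interval with that level and starting round, if there is one. In those rounds,
$$\langle\xi_s,r_s\rangle=\pm\tfrac12\,\mathrm{clip}\Big(\frac{\Phi_{j-1,s}(\mu)\,\beta_\gamma(t-s)}{4\Xi^{j-1}}\Big)\,\tilde r_s(i),$$
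where clip truncates to $[-1,1]$.

There are $O(\log(qT))$ levels. So there are $T^2(nq\log T)^{O(q)}$ side bets, of which $T(nq\log T)^{O(q)}$ are active in any round. Evaluating (4) has the same cost, which gives the running time.

**The potential.** The sum $\sum_iW_t(i)r_t(i)$ equals $\langle Z_{t-1},\Delta_t\rangle$ plus the change in total capital. By Lemma 1 it is nonpositive, so
$$\tfrac12\|Z_T\|^2+\sum_\xi\mathrm{capital}_T(\xi)\le1+\tfrac12\sum_t\|\Delta_t\|^2.\tag{7}$$
Induction in (4) bounds each coordinate of $\Phi_{j,t}$ crudely by $2(4T)^j$. The right side of (7) is therefore $(nqT)^{O(q)}$. By the choice of $\Lambda$, no side bet multiplies its capital by more than $e^\Lambda$. Since $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, every side bet satisfies
$$\sum_t\langle\xi_t,r_t\rangle\le\Lambda+\sum_t\langle\xi_t,r_t\rangle^2.\tag{8}$$

**Part (a).** Let $\bar r_t=\frac1n\sum_ir_t(i)$. Then $\bar r_t^2\le c_t=\sigma(2a_t-\bar r_t)$. For the first side bet, (8) gives
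$$-\sigma\sum_t\bar r_t\le4\sigma^2\Lambda+\tfrac14\sum_tc_t .$$
Consequently
$$\sum_tc_t\le\tfrac83\sigma\sum_ta_t+6\sigma^2\Lambda\le5\eta L_T^{\log}(\mathtt{alg})+6\sigma^2\Lambda .$$
Dividing by $K\ge2\sigma^2$ proves (a).

**The features are small.** We show by induction on $j$ that every coordinate of $\Phi_{j,t}$ is at most $2\Xi^j$ in absolute value. This holds for $j=0$.

For the third family, (4) gives the bound $4\Xi^{j-1}\sum_sy_s(i)\le4nq\,\Xi^{j-1}\le2\Xi^j$.

For the first two families, the induction hypothesis shows that clipping is inactive at degree $j$. By (8) and (2), the terms of (4) with $c=1$ contribute at most $8\Xi^{j-1}(\Lambda+n/2)$. By (2), the terms with $c\ge2$ contribute at most $8n\sum_{c\ge2}\Xi^{j-c}\le8n\Xi^{j-1}$. The total is at most $2\Xi^j$.

Thus $\|\phi_{J,t}\|\le\Gamma$ for some $\Gamma=(nq\log T)^{O(q)}$. Using Cauchy–Schwarz, (2), and $\sum_J4^{-l}\le2N$, we obtain $\sum_t\|\Delta_t\|^2\le8nN\Gamma^2$. Hence (7) gives
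$$\|Z_T\|^2\le N(2+8n\Gamma^2).$$

**Part (b).** Define $U\in\mathcal H$ by
$$U(\gamma_1,i_1,\dots,\gamma_p,i_p)=\frac1n\sum_{i_0}\prod_{k=1}^p\Theta^{g_{\gamma_k}}(i_{k-1},i_k)\in[0,1].$$
For rounds $t_0\le s_1<\dots<s_p$ of an interval starting at $t_0$, put $s_0=t_0$. The probability that $u_{s_k}=i_k$ for all $k$ is
$$\frac1n\sum_{i_0}\prod_{k=1}^p\Theta^{s_k-s_{k-1}}(i_{k-1},i_k).$$
By Lemma 2, this is within $2q\delta$ of $\big\langle U,\bigotimes_k(\beta(s_k-s_{k-1})\otimes\mathbf e_{i_k})\big\rangle$.

For $j\ge1$ we have $h_{j,t}=\sum_{s<t}\sum_cf_c\,h_{j-c,s}\,z_s(u_s)^c$, which is the recursion (4). Expanding both recursions gives at most $(2nT)^j$ corresponding terms, each with coefficient at most $1$ in absolute value. Therefore
$$\big|\mathbb E_J\big[h_{j,t}\mathbf 1[u_t=i]\big]-\langle U,\Phi_{j,t}\otimes\mathbf e_i\rangle\big|\le2q\delta(2nT)^q .$$
By the choice of $\delta$, these errors sum to at most $1$ over all tests and rounds. We conclude that
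$$\sum_J4^{-l}\,\mathbb E_J\,\mathrm{gain}_J\le1+\langle U,Z_T\rangle\le1+\sqrt{N(2+8n\Gamma^2)\dim\mathcal H}\le N+N_0 .\qquad\square$$

### A.3 Proof of Theorem 1

*Proof.* Let $K=\lceil10(\log n+7)/\varepsilon\rceil$, and fix $\Theta$. We show, with $q=O(K)$, that
$$L_T^{\log}(\mathtt{alg})-L_T^{\log}(\Theta)\le(\log n+7)N+N_0.\tag{9}$$

**Case $\eta>1/400$.** Use level $0$ only, with the test of Lemma 5. Here $A=2K/\sigma\le800K$, and we take $q=\lceil28A\rceil$. Lemma 3(b) gives $\sum_P\mathbb E_PX_P\le3N+N_0$. The contribution of a phase to (3) is at most
$$\log(n\,\mathbb E_PX_P)\le\log n+\mathbb E_PX_P .$$
Summing over phases gives (9).

**Case $\eta\le1/400$.** Take $M=8448K$, $m=8M$ and $q=2m$. Then $m\sigma^2\le67584K(1.3/400)^2\le K$. Condition (6) holds because $M\ge\log n$ and
$$B=4^m\ge128e^{m}\ge128\,n(M+1)e^{6M}.$$
Use the levels of Lemma 7. Place the test of Lemma 4 on every interval, and add the test of Lemma 6 on every phase. Lemma 3(b) gives
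$$\sum_P\mathbb E_PG_P+\sum_J4^{-l}\,\mathbb E_JF_J\le3N+2N+N+N_0 .$$
By Lemmas 6 and 7(a), a clean phase contributes to (3) at most
$$\log\big(n(\mathbb E_PG_P+2)\big)\le\log n+\mathbb E_PG_P+1 .$$
Lemma 7(b) covers the other phases. Since $G_P\ge0$ on every phase, (9) follows.

In both cases, Lemma 3(a) turns (9) into
$$(1-\varepsilon\eta/2)\,L_T^{\log}(\mathtt{alg})\le L_T^{\log}(\Theta)+(\log n+8)N_0 .$$
Finally, $(1-\varepsilon\eta/2)^{-1}\le1+\varepsilon\eta$, and $N_0=(n\log T/\varepsilon)^{O(\log n/\varepsilon)}$ does not depend on $\eta$. □

### A.4 Proof of Theorem 2

*Proof.* We may assume $m\ge18$, at the cost of constant factors. Put $\mu=m\,n^{1/m}$ and $\eta_1=1/(26400\mu)$.

Suppose first that $\eta\le\eta_1$. Take $M=1$, $K=1/(528\mu)$ and $q=2m$. Then $K\ge m\sigma^2$, and (6) holds because $B=2^mn\ge256e^6n$. Use the levels of Lemma 7, with the test of Lemma 4 on every interval.

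Lemma 3(b) gives $\sum_J4^{-l}\mathbb E_JF_J\le3N+N_0$. Each clean phase contributes at most $\log(2e)\le2$ to (3). By Lemmas 7 and 3(a),
$$L_T^{\log}(\mathtt{alg})-L_T^{\log}(\Theta)\le5N+N_0\le13200\,\mu\eta\,L_T^{\log}(\mathtt{alg})+6N_0 .$$
Since $13200\mu\eta\le1/2$, this gives the factor $1+26400\mu\eta\le2$, with additive term $12N_0$.

If $\eta>\eta_1$, run the algorithm at rate $\eta_1$. For fixed weights, $\lambda_t/\eta$ is nonincreasing in $\eta$, while $L_T^{\log}(\Theta)$ is nondecreasing in $\eta$. At rate $\eta$ we therefore have
$$L_T^{\log}(\mathtt{alg})\le(\eta/\eta_1)\big(2L_T^{\log}(\Theta)+12N_0\big),$$
which has the required form. □

### A.5 Proof of Theorem 3

*Proof.* Suppose such an algorithm exists. Choose an integer $m$ with $k+\gamma(m+1)<m$.

For large $\kappa=2^j-1$, dual BCH codes give a set $\mathcal C\subseteq\{0,1\}^\kappa$ of size at most $2(\kappa+1)^m$ whose uniform distribution is $2m$-wise uniform [3]. Take $\kappa$ so large that $\rho\log|\mathcal C|\le\kappa/50$. Let $\mathcal Q$ be uniform on $\mathcal C$, and let $\nu=1/(50\rho)$.

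Given $G=d^m$ samples, we construct a loss sequence. The experts are the tuples
$$(c,j,i,b)\in\mathcal C\times[\kappa]\times[d]\times\{0,1\}.$$
Each sample $(v,z)$ yields a block of $\kappa d$ rounds, indexed by $[\kappa]\times[d]$ in lexicographic order. In round $(j,v_j)$, every expert with last coordinate $b$ has loss $\mathbf 1[b\ne z_j]$. All other losses are zero. Thus $n=O(d)$, $T=O(d^{m+1})$, and $n^kT^\gamma=o(G)$.

**Null model.** In each of the $\kappa G$ rounds $(j,v_j)$, the bit $z_j$ is uniform and independent of the past. By Jensen's inequality, the conditional expected log-loss in that round is at least $-\log\frac{1+e^{-1/2}}2>0.21$. Azuma's inequality gives $L_T^{\log}(\mathtt{alg})\ge\kappa G/5$ with probability $1-o(1)$.

**Planted model.** Let $\Theta$ move from $(c,j,i,b)$ to $(c,j',i',\pi_{i'}\oplus c_{j'})$, where $(j',i')$ is the successor of $(j,i)$. At the end of a block, it first redraws $c$ uniformly and then continues from position $(1,1)$.

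Consider the path that uses the sample's own codeword in each noiseless block, and any codeword in the other blocks. It has no loss on noiseless blocks and loss at most $\kappa$ on the others. Hence
$$\mathbb E\,L_T^{\log}(\Theta)\le\log n+G\log|\mathcal C|+\nu\kappa G/2 .$$
The assumed guarantee gives $\mathbb E\,L_T^{\log}(\mathtt{alg})\le0.03\,\kappa G+o(G)$. By Markov's inequality, the log-loss reaches $\kappa G/5$ with probability at most $0.15+o(1)$.

Comparing the log-loss with $\kappa G/5$ therefore distinguishes the two models in polynomial time, contradicting Conjecture 1. □
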